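# When Good Sellers Fabricate: The Limits of Self-Limiting Trust Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Wen (2026) show that fraud drawn to a trusted market sets off the verification that expels it. We determine how far this conclusion survives two changes to their model. Good sellers may also fabricate, which spares them a cost $g$ of genuine evidence, and they observe AI capability with small noise. Verification remains perfect, and its cost tends to zero. For any finite number of markets, we bound from below the capability at which each market first verifies in any equilibrium. For all but countably many $g$, the bound is attained as noise vanishes. It can be infinite. For every positive $g$ below a seller's gain from trade $b$, some two-market economy meets Yin and Wen's parameter conditions, yet in every equilibrium only the lower-quality market recovers and receivers in the other eventually lose their entire surplus. When targeting frictions have a concave distribution function, the worst-case unavoidable long-run loss is exactly a share $\min\{1,2g/b\}$ of the affected receivers' surplus.

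## 1. Introduction

A market that does not check evidence gives nobody a reason to pay for it. Generative AI offers cheap substitutes for costly evidence to good and bad sellers alike (Galdin and Silbert, 2025). Yin and Wen (2026), henceforth YW, find that a high-quality market starts checking late, and that this *protection gap* attracts deceptive sellers. Their *trust arbitrage* is self-limiting because the inflow makes checking worthwhile. In their model, however, only bad sellers fabricate, so a check of the evidence is also a check of the seller. When does the gap still close if good sellers can use it too?

We give genuine evidence a cost $g$ and let good sellers choose their evidence after a slightly noisy observation of AI capability. Once fabrication costs less than $g$, good sellers in an unchecked market fabricate. Checking then screens out good trades, so receivers check less. Noise carries this behavior from the protection gap to higher capabilities, where checking would otherwise be sustainable.

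Our main result is a lower bound on the length of every market's gap that holds across all equilibria (Proposition 2). It covers any finite number of markets and is exact in the small-noise limit for all but countably many $g$. In every two-market economy with YW's threshold ordering, the higher-quality market never verifies if $g$ is close enough to the seller's gain from trade $b$ (Proposition 3). For any $g\in(0,b)$, there is such an economy in which its receivers lose all their surplus in the long run. Concavity of the friction distribution reduces the worst case to the share $\min\{1,2g/b\}$ (Proposition 4). The corresponding loss in YW is zero. Finally, in YW's numerical example there is a range of $g$ for which the trusted market recovers only because fraud flows into it.

Our contribution is to identify when a failure to verify is unavoidable and how much it can cost. Self-confirming feedback between screening and investment is familiar from Coate and Loury (1993). Among studies of generative AI, Cao (2026) describes the exit of high-quality producers as detection deteriorates, and Vaccari (2026) combines hard evidence with AI-assisted signals. Bichler and Gopal (2026) obtain a collapse equilibrium for a certifier and leave equilibrium selection open. Here detection is perfect and the failure occurs in every equilibrium.

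The method comes from global games. Contagion from a dominance region is due to Carlsson and van Damme (1993). We also use the marginal player's uniform belief (Morris and Shin, 2003), potentials (Frankel et al., 2003), and averaging over the marginal players of several groups (Sákovics and Steiner, 2012). Our cohesive sets are relatives of those in Morris (2000) and of the coordination sets in Leister et al. (2022). The usual uniqueness theorems do not apply, because payoffs are not monotone in the state and neither action is dominant at high states. We therefore prove both sides of the bound directly.

## 2. Model

We first recall YW's environment, allowing $N$ markets. Market $j$ has an atomless mass $\pi_j\in(0,1)$ of high types and $1-\pi_j$ of incumbent low types. A trade pays the seller $b>0$. It pays the receiver $u>0$ with a high type and $-d<0$ with a low type. Write $B_j=(1-\pi_j)d$ and $\pi(S)=\sum_{j\in S}\pi_j$, and assume $B_j<\pi_ju$.

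Trade requires evidence. At AI capability $a\ge0$, a low type can fabricate it for $f(a)$ or stay out. A receiver can accept a claim, reject it, or pay $k(a)$ to learn whether its evidence is genuine.

There is also a mass $M\ge0$ of mobile low types. Each can fabricate in one market of its choice at an additional cost $c(a)+\varepsilon$. The friction $\varepsilon$ has a continuous distribution function $G$, strictly increasing on its support $[0,\bar\varepsilon]$. Receivers observe aggregate entry. The costs $f,k,c$ are continuous and decrease strictly to zero, with $f(0)>b$ and $k(0)>\max_jB_j$. Let $z=b-f-c$, and define YW's thresholds by
$$f(a_F)=b,\qquad k(a_V(\pi_j))=B_j,\qquad z(a_T)=0.$$

We make two changes.

1. A high type still always presents evidence, but chooses between genuine evidence at cost $g\in(0,b)$ and fabricated evidence at cost $f(a)$. The choice does not affect the receiver's payoff $u$.
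2. A high type chooses before $a$ becomes public, knowing only a private signal $s=a+\sigma\xi$. The errors $\xi$ are independent of $a$ and across sellers. They have distribution function $F$ and a continuous density $\phi$ that vanishes outside $[-1,1]$. The prior on $a$ has a positive density on $[0,\infty)$ with Lipschitz logarithm, such as an exponential density.

Capability is then announced, and low types and receivers play as in YW. With $g=0$, no high type would fabricate and we would recover their model.

Let $y_j(a)$ be the share of market $j$'s high types who fabricate. Receivers infer it from $a$ in equilibrium. Let $v_j(a)$ be the verification probability and $\ell_j(a)$ the mass of low-type claims. An equilibrium consists of measurable strategies that are optimal at every signal and every state, with aggregates taken as given.

A receiver pays for a check only if she will reject a detected fabrication. A high type's gain from fabricating is therefore
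$$\Delta_j(s)=E[\,g-f(a)-bv_j(a)\mid s\,].\tag{1}$$
Market $j$'s protection gap ends at $T_j=\inf\{a:v_j(a)>0\}$. As in YW, $a$ indexes states, so "long run" means $a\to\infty$. "For small $\sigma$" means for all $\sigma$ below a positive bound that does not depend on the state or the equilibrium.

## 3. Verification and the length of the protection gap

Fix $a$ and $y=(y_1,\dots,y_N)$, and write $x^\pm=\max\{\pm x,0\}$. The largest net inflow of low types consistent with unchecked acceptance in market $j$ is
$$m_j(a,y)=\min\left\{\frac{k-B_j+\pi_juy_j}{d-k},\ \frac{\pi_ju-B_j}{d}\right\},\tag{2}$$
where the first term is $+\infty$ if $k\ge d$. Beyond the first term, verification beats acceptance. Beyond the second, rejection does. The first is the smaller exactly when $y_j<\bar y(a)\equiv1-k(u+d)/(ud)$.

Define total capacity $C=\sum_jm_j^+$ and the penalty that holds entry within it,
$$q(a,y)=\min\{r\ge0:MG(z-r)\le C\}.$$
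Set
$$p_j(a,y)=\begin{cases}(b-f)^+,&m_j<0,\\ q(a,y),&m_j\ge0\text{ and }y_j<\bar y,\\ 0,&y_j\ge\bar y,\end{cases}\tag{3}$$
and
$$\Psi(a,y)=(d-k)^+\left[(b-f)^+\sum_jm_j^-+\int_0^{z^+}\bigl(MG(\varepsilon)-C\bigr)^+d\varepsilon\right].\tag{4}$$
The bracket is the rent that low types in excess of capacity would earn if every claim were accepted.

**Proposition 1 (Market equilibrium).** *Fix $a$ and $y$.*

*(i) Some continuation equilibrium has $bv_j=p_j(a,y)$ for every $j$.*

*(ii) In every continuation equilibrium, unchecked acceptance is optimal, $\ell_j\le1-\pi_j+m_j$, and*
$$p_j(a,y)\le bv_j\le p_j(a',y)\quad\text{for all }a'>a.$$
*If $y_j=1$, then $v_j=0$.*

*(iii) The function $p_j$ is nondecreasing in $a$, nonincreasing in $y$, and continuous along decreasing sequences in $y$. If $p_j(a,y)>0$, then $f(a')+p_j(a',y)\ge f(a)+p_j(a,y)$ for $a'>a$.*

*(iv) The function $\Psi$ is continuous in $a$. Along any nondecreasing $C^1$ path from $y$ to $y'$,*
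$$\Psi(a,y)-\Psi(a,y')=u\sum_j\pi_j\int p_j\,dy_j .$$

Fabrication by high types thus weakens verification at home. It also weakens verification elsewhere, because their market absorbs more mobile low types.

Let $1_S$ be the indicator vector of a set $S$ of markets, and write $\Psi(a,S)=\Psi(a,1_S)$. Call $S$ *cohesive at $a$* if
$$\Psi(a,S\setminus U)-\Psi(a,S)\le u\,\pi(U)\,(g-f(a))^+\quad\text{for all }U\subseteq S.\tag{5}$$
By part (iv), this compares the saving from fabrication with the average penalty faced by high types in $U$ as they jointly return to genuine evidence.

Call $t\in[0,\infty]^N$ *sustainable* if $\{j:t_j>a\}$ is cohesive at every $a\ge0$. The Appendix shows that there is a greatest sustainable vector $a^*(g)$ and that it is nondecreasing in $g\in[0,b)$. It depends on neither the prior on $a$ nor the noise.

**Proposition 2 (Shortest protection gap).** *Let $g\in(0,b)$.*

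*(i) Fix $g'\in[0,g)$. For small $\sigma$, every equilibrium satisfies*
$$T_j\ge a_j^*(g')-(2N+1)\sigma\quad\text{for all }j.$$
*If $a_j^*(g')=\infty$, market $j$ never verifies and $y_j(a)=1$ for all large $a$.*

*(ii) Fix $\eta>0$. For small $\sigma$, there is an equilibrium in which $y_j(a)=0$ and $v_j(a)>0$ for every $j$ and every $a>a_j^*(g)+\eta$.*

*Hence, for all but countably many $g$, the infimum of $T_j$ over equilibria converges to $a_j^*(g)$ as $\sigma\to0$.*

A single equilibrium approaches the bound in all markets at once. The bound depends on the whole cost path. A market is forced to remain unprotected at $a$ only if cohesion links $a$ back to its original protection gap.

## 4. Permanent trust arbitrage

Because acceptance is always optimal, receivers in market $j$ earn $\pi_ju-d\ell_j$ in total, against $\pi_ju$ under full information. Define the *long-run loss* of a nonempty set of markets as
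$$\lambda(S)=\limsup_{a\to\infty}\frac{d\sum_{j\in S}\ell_j(a)}{u\,\pi(S)}\in[0,1].$$
Say that market $j$ *recovers* if $y_j(a)=0$ for all large $a$. Then $\ell_j\le\pi_jk/(d-k)\to0$. Its long-run loss is zero, and its transaction integrity, the probability of a high type conditional on trade, tends to one.

Now take two markets with $\pi_L<\pi_H$ and YW's ordering
$$a_V(\pi_L)<a_T<a_V(\pi_H).\tag{6}$$
In YW, $H$ starts verifying at the state $a_Q\in(a_T,a_V(\pi_H)]$ where desired entry $MG(z)$ equals $\bar m\equiv(k-B_H)/(d-k)$. Their reversal result also assumes $\rho_A(a_T)<\pi_H$, where $\rho_A=[1+kf/(b(d-k))]^{-1}$.

Writing $y=(y_L,y_H)$, define the average penalties
$$P_L(a)=\frac{(b-f)^+(B_L-k)^+}{\pi_Lu},\qquad P_H(a)=\int_0^1p_H(a,(0,y_H))\,dy_H .$$
The function $P_H$ is continuous, nondecreasing, and zero exactly when $a\le a_Q$. For $a>a_Q$, Proposition 1(iv) gives
$$\pi_Hu\,P_H=(b-f)(B_H-k)^++(d-k)\int_0^z\left(\min\left\{MG(\varepsilon),\tfrac{\pi_Hu-B_H}{d}\right\}-\bar m^+\right)^+d\varepsilon.\tag{7}$$
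Three critical costs follow:
$$g_L=\inf_{a\ge0}(f+P_L),\qquad\underline g=\inf_{a\ge0}(f+P_H),\qquad\bar g=\sup_{a>a_Q}(f+P_H).$$

**Proposition 3 (Recovery and permanence).** *Under (6), $g_L>0$, $\underline g>0$, and $\bar g<b$. The following hold for small $\sigma$.*

*(i) If $g>\bar g$, then $H$ never verifies in any equilibrium.*

*(ii) If $g<g_L$, then $y_L\equiv0$ in every equilibrium. If also $g<\underline g$, then $y_H\equiv0$, so both markets recover.*

*(iii) If $g<g_L$, then $a_H^*(g)=\inf\{a:P_H(a)>(g-f(a))^+\}$. This is finite if and only if $g<\bar g$.*

*(iv) If $\bar g<g<g_L$, then in every equilibrium $L$'s transaction integrity tends to one, while $H$'s tends to $\max\{\pi_H/(1+MG(b)),\,d/(u+d)\}$. Moreover,*
$$\lambda(\{H\})=\min\left\{1,\frac{B_H+dMG(b)}{\pi_Hu}\right\}.$$

To see why a large inflow need not close the gap, let $a\to\infty$ in (7):
$$P_H(\infty)=\int_0^b\min\left\{1,\frac{B_H+dMG(\varepsilon)}{\pi_Hu}\right\}d\varepsilon.\tag{8}$$
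When the cap at one does not bind, this equals $d/(\pi_Hu)$ times the low types' total rent, $(1-\pi_H)b+M\int_0^bG$. The pressure to restore verification depends on the rent from fraud, whereas the receivers' loss depends on its volume. If targeting frictions absorb most of the rent, heavy fraud creates little pressure.

Part (ii) shows that YW's outcome survives a small enough $g$ in any fixed economy. The next result shows that no positive $g$ is small enough for all economies.

**Proposition 4 (Worst-case loss).** *Fix $u,d,b>0$ and $g\in(0,b)$.*

*(i) There is a two-market economy satisfying (6) and $\rho_A(a_T)<\pi_H$, with $f,k,c$ all proportional to $e^{-a}$, such that for small $\sigma$ every equilibrium has $\lambda(\{L\})=0$ and $\lambda(\{H\})=1$.*

*(ii) For each positive $\lambda_0<\min\{1,2g/b\}$, there is such an economy with uniform $G$ in which the conclusion is $\lambda(\{L\})=0$ and $\lambda(\{H\})\ge\lambda_0$.*

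*(iii) Take any $N$-market economy with $G$ concave on $[0,\infty)$, and let $S^*=\{j:a_j^*(g)=\infty\}$. For small $\sigma$, there is an equilibrium in which all markets outside $S^*$ recover and, if $S^*\ne\emptyset$,*
$$\lambda(S^*)\le\min\{1,2g/b\}.$$

Entry also has a benefit. It can trigger verification before high types abandon genuine evidence.

**Corollary 1 (Entry as protection).** *Take YW's example: $u=d=b=M=1$, $(\pi_L,\pi_H)=(0.6,0.8)$, $f=2e^{-a}$, $k=c=e^{-a}$, and $G$ uniform on $[0,1]$. For small $\sigma$:*

*(i) If $31/40<g<1$, then $H$ never verifies in any equilibrium.*

*(ii) If $2/5<g<12/25$, both markets recover in every equilibrium. If entry is blocked ($M=0$) at the same $g$, then in every equilibrium $H$ never verifies and $\lambda(\{H\})=1/4$.*

## 5. Conclusion

Perfect and eventually free verification need not end a protection gap when good sellers can also fabricate. With small noise, cohesion determines the shortest gap that any equilibrium can deliver, and that gap can be infinite.

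These results rest on a check that reveals the origin of evidence and on a common cost of genuine evidence. Noise matters as well. If $a$ were public from the start, YW's outcome and universal fabrication by high types would both be equilibria at large $a$. The loss bounds concern receivers, and do not count the evidence costs that high types save.

## Appendix: Proofs

**Proof of Proposition 1.** Multiplied by the mass of claims, a receiver's payoffs from accepting, verifying, and rejecting are
$$\pi_ju-d\ell_j,\qquad\pi_j(1-y_j)u-k(\pi_j+\ell_j),\qquad0.$$
Let $K_j=1-\pi_j+m_j$, which is positive. Acceptance is uniquely optimal if $\ell_j<K_j$ and suboptimal if $\ell_j>K_j$. In the latter case fabricated claims never trade, so $\ell_j=0$, a contradiction. Thus $\ell_j\le K_j$. At equality, verification is optimal if and only if $y_j\le\bar y$, and rejection if and only if $y_j\ge\bar y$. Since $\bar y<1$, $y_j=1$ implies $v_j=0$.

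Let $r_j$ be $b$ times the probability that a claim is verified or rejected. Then $bv_j\le r_j$, with equality if $y_j<\bar y$. If $r_j>0$, then $\ell_j=K_j>0$, and low types' participation requires $r_j\le b-f$. Entrants choose markets with the smallest $r_j$, and their total mass is $MG(z-\min_ir_i)$. Since $c>0$, all incumbents fabricate wherever there are entrants.

*Existence.* If $f\ge b$, let all low types stay out and all receivers accept. Otherwise, where $m_j<0$, set $r_j=b-f$ and let a mass $K_j$ of incumbents fabricate. In the other markets set $r_j=q\le z^+<b-f$, let all incumbents fabricate, and divide the $MG(z-q)\le C$ entrants in proportion to $m_j^+$. If $q>0$, continuity of $G$ implies that capacity is exactly filled. Implement $r_j$ by verification when $y_j<\bar y$ and by rejection otherwise. This proves (i).

*Lower inequality in (ii).* We may assume $f<b$ and $y_j<\bar y$. If $m_j<0$, some incumbents stay out, so $bv_j=r_j\ge b-f$. If $m_j\ge0$, note that each market $i$ has at most $m_i^+$ entrants. Hence $MG(z-\min_ir_i)\le C$, and $bv_j=r_j\ge q$.

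*Upper inequality in (ii).* Suppose $v_j>0$ and $a'>a$. We prove the stronger statement
$$f(a')+p_j(a',y)\ge f(a)+bv_j.\tag{9}$$
The right side is at most $b$. If $m_j(a',y)<0$, the left side equals $b$.

Otherwise $y_j\le\bar y(a)<\bar y(a')$, so $p_j(a',y)=q(a',y)$. The first term of (2) is strictly increasing in $k$ for $k<d$. Hence $m_j(a,y)>m_j(a',y)\ge0$ and $C(a,y)>C(a',y)$. Market $j$ therefore has entrants at $a$. It follows that every market has $r_i\ge r_j>0$ and is filled to capacity. Thus
$$MG(z(a)-r_j)\ge C(a,y)>C(a',y)\ge MG(z(a')-q(a',y)).$$
This gives $z(a)-r_j>z(a')-q(a',y)$, and (9) follows because $c(a')<c(a)$.

*Part (iii).* Apply (ii) and (9) to the equilibrium in (i) to obtain both statements about $a$. The penalty $q$ is the length of $\{\varepsilon\in[0,z^+]:MG(\varepsilon)>C\}$, so it is nonincreasing and right-continuous in $C$. Raising $y$ raises $C$ continuously and can only move a market down the three cases of (3), whose values are ordered. Along a decreasing sequence in $y$, the applicable case is eventually that of the limit. The statements about $y$ follow.

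*Part (iv).* Continuity follows from (2) and (4). The right derivative of $m_j$ in $y_j$ is $\pi_ju/(d-k)$ below $\bar y$ and zero from $\bar y$ on. The integral in (4) has right derivative $-q$ in $C$. Along the path, $\Psi$ is therefore Lipschitz with right derivative $-u\sum_j\pi_jp_j\dot y_j$. Integrating proves the claim. $\square$

**Proof of Proposition 2.** We begin with four observations.

*Greatest sustainable vector.* Let $W(a,S)=\Psi(a,S)+u\pi(S)(g-f(a))^+$. A set is cohesive exactly when it maximizes $W(a,\cdot)$ among its subsets. For $j\notin S$,
$$W(a,S\cup\{j\})-W(a,S)=u\pi_j\left[(g-f)^+-\int_0^1p_j(a,1_S+w1_{\{j\}})\,dw\right],$$
which is nondecreasing in $S$. For cohesive $S$ and any set $A$, it follows that
$$W(a,A\cup S)-W(a,A)\ge W(a,S)-W(a,A\cap S)\ge0.$$
Applying this twice shows that a union of two cohesive sets is cohesive. The coordinatewise supremum of all sustainable vectors is therefore sustainable. It is nondecreasing in $g$ because a larger $g$ relaxes (5).

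*States without savings.* If $f(a)\ge g$ and $S$ is cohesive, then $\Psi(a,S)=\Psi(a,\emptyset)$. By Proposition 1(iii) and (iv),
$$p_j(a,0)=0\quad\text{for all }j\in S.\tag{10}$$

*Beliefs.* Given $s\ge\sigma$, the posterior density of $\xi$ is $\phi(\xi)(1+O(\sigma))$. Thus (1) may be computed with $a=s-\sigma\xi$ and $\xi\sim\phi$, with an $O(\sigma)$ error that is uniform in $s$ and in strategies. Also, $\Delta_j$ is continuous on $[\sigma,\infty)$.

*Cutoffs.* For $x\in[-\infty,\infty]^N$, put $Y_i^x(\omega)=F(x_i-\omega)$. For finite $x_j$, put
$$I_j(a,x)=\int p_j(a,Y^x(\omega))\,\phi(x_j-\omega)\,d\omega.$$
Suppose $x$ is finite on $U$, equals $+\infty$ on $A$, and equals $-\infty$ elsewhere. Proposition 1(iv), applied to the path $\omega\mapsto Y^x(-\omega)$, gives
$$u\sum_{j\in U}\pi_jI_j(a,x)=\Psi(a,A)-\Psi(a,A\cup U).\tag{11}$$
Moving each finite coordinate by at most $\zeta$ leaves the new path between $Y^x(\omega+\zeta)$ and $Y^x(\omega-\zeta)$. Monotonicity of $p_j$ and continuity of $\phi$ then imply that $I_j$ is continuous in those coordinates.

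*Part (i).* Let $t=a^*(g')$. Choose $a_1<a_2$ with $g'<f(a_2)<f(a_1)<g$, and set $\delta=g-f(a_1)$. Then
$$g-f(a)\ge(g'-f(a))^++\delta\quad\text{for }a\ge a_1.\tag{12}$$
Take $4\sigma<a_2-a_1$ and any equilibrium. By (10) at cost $g'$ and Proposition 1, $v_j(a)=0$ for $a<\min\{t_j,a_2\}$. This settles every market with $t_j\le a_2$.

For $j\in J=\{i:t_i>a_2\}$, we have $\Delta_j>0$ on $[a_1+\sigma,a_2-\sigma]$. Define
$$s_j=\inf\{s\ge a_1+\sigma:\Delta_j(s)\le0\}>a_2-\sigma.$$
We claim that $s_j\ge t_j-2N\sigma$ for all $j\in J$.

Suppose not, and let $s$ be the smallest $s_j$ among the violators. Put $a'=s+2N\sigma$ and $S=\{j:t_j>a'\}\subseteq J$. The set $S$ contains that violator and is cohesive at $a'$ for cost $g'$. Every $j\in S$ has $s_j\ge s$, since otherwise it would be an earlier violator.

List the cutoffs of $S$ in increasing order. Let $U$ be the block before the first gap larger than $2\sigma$, or all of $S$ if there is no such gap. Its largest cutoff satisfies $\bar s\le s+2(N-1)\sigma$. Set $x_j=s_j/\sigma$ on $U$, $x_j=+\infty$ on $S\setminus U$, and $x_j=-\infty$ elsewhere.

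Every state $a\in[s-\sigma,\bar s+\sigma]$ lies below $a'$ and generates signals in $[a_1+\sigma,\bar s+2\sigma]$. High types in market $j\in S$ fabricate on $[a_1+\sigma,s_j)$. Hence $y(a)\ge Y^x(a/\sigma)$ and $bv_j(a)\le p_j(a',Y^x(a/\sigma))$. For $j\in U$,
$$0\ge\Delta_j(s_j)\ge g-f(s-\sigma)-I_j(a',x)-O(\sigma).$$
Average with weights $\pi_j/\pi(U)$. By (11) and cohesion, the average of the $I_j$ is at most $(g'-f(a'))^+$. With (12), this yields
$$0\ge\delta-[f(s-\sigma)-f(s+2N\sigma)]-O(\sigma).$$
Since $f$ is uniformly continuous, this fails for small $\sigma$, uniformly in $s$. The claim follows. Thus $y_j=1$, and so $v_j=0$, on $[a_2,t_j-(2N+1)\sigma)$.

*Part (ii).* We choose states at which markets stop fabricating, arrange cutoffs near those states, and then iterate best responses.

*Step 1.* Fix $n$ and start with the set of all markets. At $\hat a=1/n,2/n,\dots$, replace the current set by a subset that maximizes $W(\hat a,\cdot)$ and has the largest size among maximizers. Let $t_j^n$ be the state at which $j$ is removed, or $\infty$ if it never is. The set $\{j:t_j^n>\hat a\}$ is cohesive at each grid point $\hat a$.

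Let $t$ be a limit point of $(t^n)$ in $[0,\infty]^N$. By continuity of $W$, the set $\{j:t_j>a\}$ is cohesive at each $a>0$ that is not a coordinate of $t$. Limits from the right cover the remaining states. Hence $t\le a^*(g)$. We may therefore fix $n$ with $t^n\le a^*(g)+\eta/2$.

Consider a finite coordinate value $\hat a$ of $t^n$. Let $A=\{j:t_j^n>\hat a\}$ and $D=\{j:t_j^n=\hat a\}$. Since $A$ is a largest maximizer, there is $\gamma>(g-f(\hat a))^+$ such that
$$\Psi(\hat a,A)-\Psi(\hat a,A\cup U)>\gamma u\pi(U)\quad\text{for all nonempty }U\subseteq D.\tag{13}$$
Taking $U=\{j\}$ gives $p_j(\hat a,1_A)>\gamma$. Proposition 1(iii) then gives
$$p_j(a,1_A)>(g-f(a))^+\quad\text{for }j\in D\text{ and }a\ge\hat a.\tag{14}$$

*Step 2.* Let $x$ equal $+\infty$ on $A$ and $-\infty$ outside $A\cup D$. Map $[0,2N]^D$ to itself by projecting each $x_j+\gamma-I_j(\hat a,x)$ onto $[0,2N]$. By Brouwer's theorem there is a fixed point. At that point $I_j\ge\gamma$ if $x_j<2N$, and $I_j\le\gamma$ if $x_j>0$.

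Suppose some $x_j=2N$. List the coordinates in $D$ in decreasing order, and let $U$ be the block before the first gap larger than $2$, or all of $D$ if there is none. Its coordinates are at least $2$, so $I_j\le\gamma$ on $U$. Replacing the coordinates in $D\setminus U$ by $-\infty$ does not change these $I_j$. Then (11) contradicts (13). Hence $I_j(\hat a,x)\ge\gamma$ for every $j\in D$.

*Step 3.* Set $s_j=\hat a+\sigma(1+x_j)$ for $j\in D$. Do this for each finite value $\hat a$, and set $s_j=\infty$ if $t_j^n=\infty$. Let $\alpha^0$ be the profile in which high types in market $j$ fabricate exactly when $s<s_j$. Use the continuation in Proposition 1(i) throughout. For small $\sigma$ and $a\ge\hat a$, this profile induces
$$y(a)\le Y^x\bigl((a-\hat a)/\sigma-1\bigr).$$
In particular, $y(a)\le1_A$ for $a\ge\hat a+(2N+2)\sigma$.

Take $j\in D$ and $s\ge s_j$. All states consistent with $s$ are at least $\hat a$. If $s\le\hat a+(2N+3)\sigma$, monotonicity of $p_j$ and Step 2 give, for small $\sigma$,
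$$\Delta_j(s)\le g-f(\hat a+(2N+4)\sigma)-\gamma+O(\sigma)<0.$$
For larger $s$, (14) gives $\Delta_j(s)<0$.

Let $\alpha^{i+1}$ prescribe fabrication exactly when the gain against $\alpha^i$ is nonnegative. We have shown that $\alpha^1\le\alpha^0$. Since $p_j$ is nonincreasing in $y$, the sequence decreases to a limit $\alpha$. By Proposition 1(iii) and dominated convergence, the gains decrease to the gain against $\alpha$. Thus $\alpha$ prescribes fabrication exactly when that gain is nonnegative, so it is an equilibrium.

In this equilibrium $y(a)\le1_A$ for $a\ge\hat a+(2N+2)\sigma$. At those states every $j\in D$ has $y_j=0$ and, by (14), $v_j>0$. Taking $(2N+2)\sigma<\eta/2$ proves (ii).

The final assertion follows at each continuity point of $g\mapsto a^*(g)$. This monotone map has at most countably many discontinuities. $\square$

**Proof of Proposition 3.** We first check where $P_H$ vanishes. For $a\le a_T$, we have $q=0$ and $m_H>0$. For $a>a_T$, we have $k<B_L<ud/(u+d)$, so $\bar y>0$, $m_L(a,0)<0$, and $m_H(a,0)=\bar m$. By (3), $p_H(a,0)>0$ exactly when $a>a_Q$. Proposition 1(iii) gives the same conclusion for $P_H$.

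Each $f+P_j$ is continuous and positive, with a positive limit. Hence $g_L,\underline g>0$. For $a\ge a_Q$, we have $p_H\le b-f$, and $p_H=0$ when $y_H\ge\bar y$. So $f+P_H<b$. The limit (8) is also below $b$, because its integrand is below one near $\varepsilon=0$. Hence $\bar g<b$.

(i) Choose $g'\in(\bar g,g)$. At cost $g'$, the set $\{H\}$ is cohesive if and only if $P_H\le(g'-f)^+$. This holds at every state, so $a_H^*(g')=\infty$. Apply Proposition 2(i).

(ii) Suppose $\Delta_L\ge0$ at some signal, and let $s$ be the first such signal. Then $s\ge a_F-\sigma$, because $g<b$. No high type in $L$ fabricates below $s$, so $y_L(s-\sigma\xi)\le1-F(\xi)$. The right side is uniform on $[0,1]$ when $\xi\sim\phi$. By Proposition 1(ii), $bv_L\ge(b-f)^+$ whenever $\pi_Luy_L<B_L-k$. Therefore
$$\Delta_L(s)\le g-f(s+\sigma)-P_L(s-\sigma)+O(\sigma)\le g-g_L+o(1),$$
uniformly in $s$. This is negative for small $\sigma$, a contradiction. Given $y_L\equiv0$, we have $bv_H\ge p_H(a,(0,y_H))$. The same argument then applies to $H$ with $P_H$ and $\underline g$.

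(iii) Let $a_L=\max\{a_F,a_V(\pi_L)\}<a_Q$. Since $P_L(a_L)=0$, we have $f(a_L)\ge g_L>g$. Just above $a_L$, both $f>g$ and $p_L(a,0)>0$ hold, so (10) gives $a_L^*(g)\le a_L$. Beyond $a_L$, a sustainable vector can retain only $\{H\}$. That set is cohesive exactly when $P_H\le(g-f)^+$, so $a_H^*(g)$ is at most the stated infimum. Conversely, the vector with $t_L=0$ and $t_H$ equal to that infimum is sustainable. The infimum is finite exactly when $f+P_H>g$ at some $a>a_Q$.

(iv) By the proofs of (i) and (ii), $y=(0,1)$ at large $a$. Market $L$ recovers and has no entrants. In $H$, either $r_H=0$ and entry is $MG(z)$, or $r_H>0$ and capacity is filled. All incumbents fabricate in both cases, so
$$\ell_H=1-\pi_H+\min\{MG(z),(\pi_Hu-B_H)/d\}.$$
Without verification, transaction integrity is $\pi_H/(\pi_H+\ell_H)$. Let $a\to\infty$. $\square$

**Proof of Proposition 4.** For (i), take $M=u/d$ and $G(\varepsilon)=(\varepsilon/b)^n$ on $[0,b]$, with $n+1>b/g$. For (ii), take $M=\lambda_0u/d$ and $G$ uniform on $[0,b]$. The number
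$$P^0=\frac{dM}{u}\int_0^bG(\varepsilon)\,d\varepsilon$$
equals $b/(n+1)$ in the first case and $b\lambda_0/2$ in the second. In both, $P^0<g$.

Choose $\pi_L$ with $g/b<B_L/(\pi_Lu)<1$. Set
$$k=de^{-a},\qquad f=be^{R-a},\qquad c=be^{2R-a},$$
with $R>0$ large enough that
$$be^{-R}+P^0<g<\frac{b(B_L-de^{-R})}{\pi_Lu}.$$
Then $a_V(\pi_L)<a_F=R$ and $a_T>2R$. For $a<R$ we have $f>b$. For $a\ge R$ we have $f+P_L\ge b(B_L-k)/(\pi_Lu)$. Hence $g_L>g$.

Now let $\pi_H\to1$. Then $a_V(\pi_H)\to\infty$, while $\rho_A(a_T)<1$ does not change. So (6) and $\rho_A(a_T)<\pi_H$ eventually hold. By (8), $P_H(\infty)\to P^0$. For $\pi_H$ close to one,
$$\bar g\le f(a_T)+P_H(\infty)\le be^{-R}+P_H(\infty)<g.$$
Proposition 3(iv) gives $\lambda(\{L\})=0$ and $\lambda(\{H\})\ge dM/u$. This proves (i) and (ii).

For (iii), take the equilibrium of Proposition 2(ii). Every market outside $S^*$ recovers. Define
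$$Z(\varepsilon)=\min\Bigl\{\sum_{j\in S^*}B_j+dMG(\varepsilon),\ u\pi(S^*)\Bigr\}.$$
Entry never exceeds $MG(b)$ and acceptance is optimal, so $d\sum_{j\in S^*}\ell_j\le Z(b)$ at every state.

The set $S^*$ is cohesive at all large $a$. Take $U=S^*$ in (5), and let $a\to\infty$ in (4), to obtain
$$\int_0^bZ(\varepsilon)\,d\varepsilon\le g\,u\pi(S^*).$$
Since $Z$ is concave and nonnegative, the integral is at least $bZ(b)/2$. Thus $\lambda(S^*)\le2g/b$. $\square$

**Proof of the Corollary.** Here $a_V(\pi_L)=\log2.5$, $a_T=\log3$, and $a_V(\pi_H)=\log5$, so (6) holds. Use $k=e^{-a}$ as the variable. For $k\le2/5$,
$$f+P_L=\tfrac23-k+\tfrac{10}3k^2,$$
and $f>4/5$ otherwise. Hence $g_L=71/120>12/25$.

Let $M=1$ and $k_Q=e^{-a_Q}\in(1/5,1/3)$. We evaluate (7) on three ranges.

- For $k\le2/15$, $f+P_H=\frac{31}{40}-\frac{101}{40}k+\frac{19}4k^2$. This decreases from $31/40$ and stays above $0.52$.
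- For $2/15\le k\le1/5$, put $w=1/5-k$. Then $f+P_H=0.48+0.05w+8.5w^2+5.625w^3$, which lies in $[0.48,0.53]$.
- For $1/5\le k\le k_Q$, put $w=k-1/5$ and $X=0.32-3.8w+3w^2$. Then $P_H=5X^2/[8(0.8-w)]$. Since $X^2\ge0.64X-0.32^2$, we get $P_H\ge0.08-1.9w$ and $f+P_H\ge0.48$. Monotonicity gives $P_H\le0.08$, so $f+P_H<2/3+0.08<31/40$.

For $k>k_Q$, $f+P_H=2k$ exceeds its value at $k_Q$. Thus $\underline g=12/25$ and $\bar g=31/40$.

If $M=0$, then $a_Q=\log5$. For $k\le1/5$,
$$f+P_H=2k+\tfrac54(1-2k)(\tfrac15-k).$$
This is convex with endpoint values $1/4$ and $2/5$, so $\bar g=2/5$. Both parts now follow from Proposition 3, with $B_H/(\pi_Hu)=1/4$. $\square$
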